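# The exact price of conservativeness in grouped testing of Normal means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive false discovery rate (FDR) procedures for grouped hypotheses rely on estimated proportions of true nulls. For two-sided tests of Normal means, the standard estimators either give finite-sample FDR control and remain biased, or are consistent and give only asymptotic control. We determine how much bias is unavoidable. We construct a grouped procedure that is conservative for every number $m$ of hypotheses and every mean vector, and whose proportion estimator is both reciprocally conservative and consistent. At every distribution of effects, a single modulus governs both the part of the nominal level that this procedure leaves unused and the part that any conservative procedure must leave unused. We evaluate this modulus with sharp constants. It has order $(\log m)^{-1/2}$ for Normal and heavier-tailed effects, and order $\log\log m/\log m$ for bounded effects. For bounded effects separated from zero, its exponent is given by a Green function. The same constants give the number of discoveries lost relative to the Bayes oracle.

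## 1 Introduction

When hypotheses fall into groups with different proportions of true nulls, an FDR procedure can gain power by treating the groups differently. The GBH procedure of Hu et al. (2010) converts these proportions into p-value weights for the procedure of Benjamini and Hochberg (1995). The sGBH procedure of Chen and Sarkar (2019) first selects the groups that appear to contain signals, and then weights only those. Both have to estimate the proportions.

Chen and Sarkar work with two kinds of estimators, and each has a limitation. *Reciprocally conservative* estimators, such as that of Storey et al. (2004), underlie the finite-sample theory of adaptive procedures (Benjamini et al., 2006; Blanchard and Roquain, 2009; Ignatiadis et al., 2026). They use no model for the alternatives and are inconsistent for two-sided Normal tests (Genovese and Wasserman, 2004; Neuvial, 2013). *Consistent* estimators, such as that of Jin (2008), use the Normal model. They allow one to approach the oracles of Sun and Cai (2007) and Cai and Sun (2009), but the resulting FDR guarantees are asymptotic.

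This raises two questions: (i) can an estimator have both properties, and (ii) what is the least that conservativeness must cost? One-sided confidence bounds (Meinshausen and Rice, 2006; Cai et al., 2007; Brennan et al., 2020) suggest a route to (i). The results closest to (ii) are the following.

- Cai and Jin (2010) obtain minimax rates over smoothness classes, for estimators that need not be conservative.
- Carpentier and Verzelen (2019) obtain worst-case separation rates for the number of nonzero means, up to constants.
- Nie and Wu (2023) obtain the first-order limits of FDR control when the model is known.

To our knowledge, it is not known what a procedure with finite-sample FDR control must give up at a given distribution of effects.

### 1.1 Main contribution

We answer both questions for independent Normal statistics. Consider first a single group whose means are drawn from $\pi_0\delta_0+g(u)\,du$, with $\pi_0>\alpha$. Suppose $g$ is continuous and positive with tails heavier than Normal, as for Laplace or Student effects. Among all procedures that control the FDR at level $\alpha$ for every mean vector, the largest FDR attainable at this distribution is
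$$
\alpha\left\{1-(1+o(1))\frac{2\pi g(0)}{\pi_0\sqrt{\log m}}\right\}.
$$
The bound applies even to procedures designed with knowledge of $\pi_0$ and $g$. We obtain corresponding formulas for Normal effects, for bounded effects, and for bounded effects separated from zero. One procedure, which we call "band sGBH", attains all of them without knowing which case holds. For several groups, we also identify the exact second-order term in the number of discoveries.

Several of our tools are classical. Maximizing a functional over a confidence band goes back to Donoho (1988), and was used for mixtures by Brennan et al. (2020) and Ignatiadis and Wager (2022). Hellinger moduli were developed by Donoho and Liu (1991). Gauss quadrature was used to approximate Normal mixtures by Wu and Verdú (2010) and Wu and Yang (2020). The new parts are the exact evaluation of the modulus, its attainment without any condition on the effect distribution, and the converse for arbitrary FDR procedures.

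### 1.2 Organization of article

Section 2 introduces the modulus and evaluates it. Section 3 presents the estimator and the procedure, and establishes their conservativeness and optimality. Section 4 is a discussion. All proofs are in the appendix.

## 2 Grouped Normal means and hidden null mass

Let $z_i\sim\mathsf{Normal}(\mu_i,1)$, $1\le i\le m$, be independent, with $m\ge2$. We test $H_i:\mu_i=0$ against $\mu_i\neq0$. The indices are partitioned into known groups $G_1,\dots,G_l$ with sizes $n_j$ and proportions of true nulls $\pi_{j0}$.

Suppose a procedure makes $R$ rejections, including $V_j$ true nulls from $G_j$. Its false discovery proportion (FDP) is $\sum_jV_j/(R\vee1)$. We put $\mathrm{FDR}_j=\mathbb E[V_j/(R\vee1)]$, so that $\mathrm{FDR}=\sum_j\mathrm{FDR}_j$. Fix $\alpha\in(0,1)$. A possibly randomized procedure is *conservative* if its FDR is at most $\alpha$ for every $\boldsymbol\mu\in\mathbb R^m$.

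Write $\phi$ for the standard Normal density and $\Phi(A)=\int_A\phi$. For a finite signed measure $Q$, let
$$f_Q(z)=\int\phi(z-u)\,Q(du),\qquad F_Q(A)=\int_Af_Q .$$
We evaluate performance by drawing the means independently from a distribution $Q$. Conservativeness always refers to fixed, arbitrary means.

### 2.1 The limit of monotone estimators

Following Chen and Sarkar (2019), an estimator $\hat\pi$ of a null proportion $\pi_0$ is *reciprocally conservative* if $\mathbb E[1/\hat\pi^{(k)}]\le1/\pi_0$ for each true null $k$. Here $\hat\pi^{(k)}$ is computed with the $k$th p-value set to $0$, that is, with $z_k=\infty$. We call $\hat\pi$ *monotone* if lowering a p-value never raises it.

One part of their Theorem 2 requires monotonicity, reciprocal conservativeness and consistency together. The identifiability argument of Genovese and Wasserman (2004) shows that these three properties conflict.

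**Proposition 1.** *Let $\hat\pi$ be a monotone function of the two-sided p-values that is reciprocally conservative for every $m$ and $\boldsymbol\mu$. If $\hat\pi$ converges in probability to a constant when the means are drawn from $Q$, then this constant is at least $\int e^{-u^2/2}Q(du)$. This exceeds $Q(\{0\})$ unless $Q=\delta_0$.*

We therefore give up monotonicity. The remaining obstacle is the extra mass at zero that the data cannot rule out.

### 2.2 The hidden mass and its size

**Definition 1.** The *hidden mass* of a probability measure $Q$ at resolution $\varepsilon$ is
$$
\Delta(Q,\varepsilon)=\sup\Big\{Q'(\{0\})-Q(\{0\}):\ \big\|\sqrt{f_{Q'}}-\sqrt{f_Q}\big\|_2\le\varepsilon\Big\},
$$
where $Q'$ ranges over all probability measures on $\mathbb R$.

For $0<\tau<\infty$, put
$$
\kappa=\sqrt{1+2\tau^2},\qquad C_\tau=\Big\{\frac{\tau^2\,\kappa\operatorname{artanh}(1/\kappa)}{1+\tau^2}\Big\}^{1/2},
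$$
and let $C_\infty=\lim_{\tau\to\infty}C_\tau=1$. For a finite union $E$ of nondegenerate compact intervals, let $\omega_E$ be the density of its equilibrium measure. Let $\Gamma_E$ be the Green function of $\mathbb C\setminus E$ with pole at infinity.

**Theorem 1.** *Let $Q=\pi_0\delta_0+g(u)\,du$ with $0<\pi_0<1$, and put $L=2\log(1/\varepsilon)$. The following hold as $\varepsilon\to0$.*

*(i) If $g$ is continuous and positive on $\mathbb R$, and $u^{-2}\log g(u)\to-1/(2\tau^2)$ as $|u|\to\infty$ for some $\tau\in(0,\infty]$, then*
$$\Delta(Q,\varepsilon)\sim\frac{2\pi C_\tau\, g(0)}{\sqrt L}.$$

*(ii) If $g$ is continuous and positive on $E$, vanishes off $E$, and $0$ is an interior point of $E$, then*
$$\Delta(Q,\varepsilon)\sim\frac{2g(0)}{\omega_E(0)}\,\frac{\log L}{L}.$$

*(iii) If $g$ is continuous and positive on $E$, vanishes off $E$, and $0\notin E$, then*
$$\log\Delta(Q,\varepsilon)\sim-\Gamma_E(0)\,\frac{L}{\log L}.$$

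The resolution relevant to $m$ observations is $\varepsilon=m^{-1/2+o(1)}$, for which $L\sim\log m$. For $E=[-K,K]$, we have $\omega_E(0)=1/(\pi K)$. For $E=\{K_0\le|u|\le K\}$, we have $\Gamma_E(0)=\operatorname{artanh}(K_0/K)$. The effects in the main simulation of Chen and Sarkar (2019) are of the latter kind, with $K_0/K=1/6$.

Thus, when $g(0)>0$, the answer depends both on $g(0)$ and on the tails of $g$. Additional smoothness of $g$ does not reduce it.

## 3 A conservative and optimal adaptive sGBH

Put $b=3\sqrt{\log m}+3$. For large $m$, define
$$
\delta_m=\exp\Big(-\frac{\log m}{\sqrt{\log\log m}}\Big),\qquad
\varepsilon_-=\frac{\delta_m^2}{\sqrt m},\qquad
\varepsilon_+=\frac{(\log m)^4}{\sqrt m}.
$$
Both $\varepsilon_-$ and $\varepsilon_+$ are $m^{-1/2+o(1)}$, and $\varepsilon_+=o(\delta_m)$. In every case of Theorem 1, $\delta_m=o(\Delta(Q,\varepsilon_-))$.

### 3.1 Estimating the null proportions

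Let $N_j(A)=\#\{i\in G_j:z_i\in A\}$, and define
$$
\hat\pi_j=\frac1m+\sup\Big\{Q(\{0\}):\ \big|\sqrt{N_j(I)}-\sqrt{n_jF_Q(I)}\big|\le b\ \text{ for all intervals }I\subseteq\mathbb R\Big\}. \tag{1}
$$
The supremum is over probability measures, and is set to $1$ if none qualifies. Each constraint confines $F_Q(I)$ to an interval, so (1) is a linear program in $Q$.

**Theorem 2.** *(a) For every $m$ and $\boldsymbol\mu$, $\hat\pi_j$ is reciprocally conservative and $\mathbb E\hat\pi_j\ge\pi_{j0}$.*

*(b) Suppose $n_j\ge am$ with $a>0$. Let $Q$ be the empirical distribution of the means in $G_j$, or their common distribution if they are drawn independently. For $m$ above a constant depending only on $a$, with probability at least $1-2m^{-7}$,*
$$0\le\hat\pi_j-Q(\{0\})\le\Delta(Q,\varepsilon_+)+\varepsilon_+ .$$

*(c) Let $\tilde\pi_j\in[0,2]$ be any estimator with $\mathbb E\tilde\pi_j\ge\pi_{j0}$ for every $\boldsymbol\mu$. If the means in $G_j$ are drawn independently from $Q$, then*
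$$\mathbb E\tilde\pi_j-Q(\{0\})\ge\Delta(Q,\varepsilon_-)-2\delta_m^2 .$$

There is no condition on $Q$ in Theorem 2. Inequality (4) in the appendix shows that $\Delta(Q,\varepsilon)\to0$ for every fixed $Q$, so $\hat\pi_j$ is consistent at every effect distribution. It also gives consistency for fixed means when $\sqrt{\log m}\,\min\{|\mu_i|:\mu_i\ne0\}\to\infty$, the condition used for Jin's estimator.

In cases (i) and (ii), Jin's estimator with the triangular kernel at frequency $\sqrt{\log m}$ has bias asymptotic to $2\pi g(0)/\sqrt{\log m}$. This matches the optimal bias for heavy-tailed effects. It is off by the factor $1/C_\tau$ for Normal effects, and by a diverging factor in case (ii).

### 3.2 The procedure and its conservativeness

A *rule* consists of a set $\hat S$ of selected groups and, for each $j\in\hat S$, a set $A_j$ whose complement is an interval, possibly empty or unbounded. We put $A_j=\varnothing$ for $j\notin\hat S$. The rule rejects $H_i$, $i\in G_j$, when $z_i\in A_j$, so $R=\sum_jN_j(A_j)$. It is *feasible* if $R=0$ or
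$$
\sum_{j\in\hat S}\Big(\sqrt{n_j\hat\pi_j\Phi(A_j)}+2b\Big)^2\le(\alpha-m^{-2})R. \tag{2}
$$
The *band sGBH* uses a feasible rule with the most rejections.

For symmetric $A_j$, a rule compares two-sided p-values, multiplied by the weights $v_j=\alpha R/\{m\Phi(A_j)\}$, with $\alpha R/m$. Apart from its correction terms, (2) then reads $\sum_jn_j\hat\pi_j/v_j\le m$. The plug-in weights of GBH satisfy this with equality.

**Proposition 2.** *For every $m$, $l$ and $\boldsymbol\mu$, any data-dependent choice of a feasible rule has $\mathrm{FDR}\le\alpha$ and $\Pr(\mathrm{FDP}>\alpha)\le m^{-2}$. In particular, this holds however $\hat S$ is selected.*

### 3.3 Optimality among all conservative procedures

Let $l$ be fixed, and let $n_j=a_jm+O(1)$ with $a_j>0$. Draw the means in $G_j$ independently from a fixed $Q_j$. In this subsection, write
$$\pi_{j0}=Q_j(\{0\}),\qquad f_j=f_{Q_j},\qquad F_j=F_{Q_j},\qquad S=\{j:Q_j\neq\delta_0\}.$$
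We assume that each $\pi_{j0}>0$, that $S\neq\varnothing$, and that the null proportion among the interesting groups exceeds $\alpha$:
$$\sum_{j\in S}a_j(\pi_{j0}-\alpha)>0 .$$

The oracle of Cai and Sun (2009) rejects on $A_j^*=\{\pi_{j0}\phi<t^*f_j\}$, where $t^*\in(\alpha,1)$ solves
$$\sum_ja_j\pi_{j0}\Phi(A_j^*)=\alpha r^*,\qquad r^*=\sum_ja_jF_j(A_j^*).$$
Its limiting proportion of rejections is $r^*>0$. Define
$$
D_m=\frac1{t^*-\alpha}\sum_{j\in S}a_j\Phi(A_j^*)\,\Delta(Q_j,m^{-1/2}).
$$

**Theorem 3.** *(a) Every conservative procedure, even one that depends on $Q_1,\dots,Q_l$, satisfies*
$$\sum_j\Big(1+\frac{\Delta(Q_j,\varepsilon_-)}{\pi_{j0}}\Big)\mathrm{FDR}_j\le\alpha+O(\delta_m),$$
*with a remainder that does not depend on the procedure. The band sGBH satisfies*
$$\sum_j\Big(1+\frac{\Delta(Q_j,\varepsilon_+)}{\pi_{j0}}\Big)\mathrm{FDR}_j\ge\alpha-O(\delta_m).$$

*(b) Suppose each $Q_j$, $j\in S$, falls under case (i) or (ii) of Theorem 1, and fix $\theta>0$. With probability $1-O(m^{-7})$, the band sGBH has*
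$$R/m\ge r^*-(1+\theta)D_m .$$
*On the other hand, every procedure with $\sup_{\boldsymbol\mu}\Pr(\mathrm{FDP}>\alpha)\to0$ has*
$$R/m\le r^*-(1-\theta)D_m \tag{3}$$
*with probability tending to one. For every conservative procedure and large $m$, (3) has probability at least $c_\theta D_m$, where $c_\theta>0$ does not depend on $m$ or on the procedure.*

The last assertion is weaker because FDR control alone permits randomizing between two levels (Nie and Wu, 2023). It still excludes a better guarantee that holds with probability $1-o(D_m)$. For one group, Theorems 1 and 3(a) give the result announced in the introduction.

**Corollary 1.** *Let $l=1$ and $\pi_0>\alpha$. Let $\alpha_m^*$ be the supremum of the FDR under $Q$ over all conservative procedures. In cases (i), (ii) and (iii) of Theorem 1, respectively,*
$$
1-\frac{\alpha_m^*}{\alpha}\sim\frac{2\pi C_\tau g(0)}{\pi_0\sqrt{\log m}},\qquad
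1-\frac{\alpha_m^*}{\alpha}\sim\frac{2g(0)\log\log m}{\pi_0\,\omega_E(0)\log m},\qquad
\log(\alpha-\alpha_m^*)\sim-\frac{\Gamma_E(0)\log m}{\log\log m}.
$$
*The same relations hold with the FDR of the band sGBH in place of $\alpha_m^*$.*

## 4 Discussion

Reciprocal conservativeness and consistency are compatible once monotonicity is dropped. Their joint price is the hidden mass. Every conservative procedure must in effect count $1+\Delta/\pi_{j0}$ errors for each false discovery in group $j$, and the band sGBH counts no more than that asymptotically.

The results also limit what can be gained over Storey-type estimators. If $g$ is heavy-tailed and nearly flat on the scale of the noise, the bias in Proposition 1 is about $\sqrt{2\pi}\,g(0)$. The leading term of the optimal bias is smaller only by the factor $\sqrt{2\pi/\log m}$, which is about $0.74$ at $m=10^5$.

Three issues remain. Firstly, the optimality statements are asymptotic. The radius $b$ was chosen to simplify the proofs, and we have not studied the procedure numerically. Secondly, in case (iii) we have determined only the logarithm of the price. Thirdly, we have assumed independence and known variances, so the question of Chen and Sarkar (2019) about adaptive weights under dependence is not addressed here.

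## A Proofs

Throughout, $Y$ and $Z$ are independent standard Normal variables, and $C$ is a constant that may change from line to line.

### A.1 Auxiliary lemmas

**Lemma 1.** *Let $N(I)$ count how many of $n\le m$ independent continuous random variables fall in $I$. With probability at least $1-2m^{-7}$, $|\sqrt{N(I)}-\sqrt{\mathbb EN(I)}|\le b-1$ for all intervals $I$.*

*Proof.* Fix $I$ and let $M=\mathbb EN(I)$. Chernoff's bound and the inequality $x\log(x/M)-x+M\ge(\sqrt x-\sqrt M)^2$ give
$$\Pr\big(|\sqrt{N(I)}-\sqrt M|>t\big)\le2e^{-t^2}.$$
Cut $\mathbb R$ into $n$ intervals of expected count one. Apply this bound with $t=3\sqrt{\log m}$ to the at most $m^2$ unions of consecutive pieces. Every interval lies between two such unions, the inner one possibly empty, whose expected counts differ from its own by at most $2$. Finally, $t+\sqrt2\le b-1$. ∎

**Lemma 2.** *Let $Q$ be a probability measure, $f=f_Q$ and $0<\varepsilon\le1$.*

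*(a) If a finite positive measure $\tilde Q$ has $\|\sqrt{f_{\tilde Q}}-\sqrt f\|_2\le\varepsilon/2$, then $\Delta(Q,\varepsilon)\ge\tilde Q(\{0\})-Q(\{0\})-2\varepsilon$. The hypothesis holds if $\int(f_{\tilde Q}-f)^2/f\le\varepsilon^2/4$.*

*(b) Let $\psi$ be real and bounded, and suppose $h(u)=\mathbb E\psi(u+Z)$ satisfies $h\ge0$ and $h(0)=1$. Then*
$$\Delta(Q,\varepsilon)\le\int_{u\ne0}h\,dQ+2\varepsilon\|\psi\|_{L^2(f)}+\varepsilon^2\|\psi\|_\infty .$$

*Proof.* (a) Let $t^2$ be the total mass of $\tilde Q$. The triangle inequality gives $|t-1|\le\varepsilon/2$. Hence $\tilde Q/t^2$ is admissible in Definition 1, and its atom at zero is at least $\tilde Q(\{0\})-2\varepsilon$. The last claim follows from $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$.

(b) For admissible $Q'$, we have $Q'(\{0\})\le\int h\,dQ'=\int h\,dQ+\int\psi(f_{Q'}-f)$. Write $f_{Q'}-f=2\sqrt f\,x+x^2$ with $x=\sqrt{f_{Q'}}-\sqrt f$, and apply Cauchy–Schwarz. ∎

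Jin's function $\psi(z)=\int_{-1}^1(1-|s|)e^{T^2s^2/2}\cos(Tsz)\,ds$ is bounded by $e^{T^2/2}$. Using it in Lemma 2(b) gives, for every $T>0$,
$$
\Delta(Q,\varepsilon)\le\int_{u\neq0}\Big(\frac{\sin(Tu/2)}{Tu/2}\Big)^2Q(du)+3\varepsilon e^{T^2/2}. \tag{4}
$$
The choice $T^2=\log(1/\varepsilon)$ proves the consistency claims after Theorem 2.

The next lemma passes from intervals to Hellinger distance with no assumption on the tails.

**Lemma 3.** *There is an absolute $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $\Lambda=\log(1/\varepsilon)$. If probability measures $Q,Q'$ satisfy $|\sqrt{F_{Q'}(I)}-\sqrt{F_Q(I)}|\le\varepsilon$ for all intervals $I$, then*
$$Q'(\{0\})-Q(\{0\})\le\Delta(Q,\varepsilon\Lambda^3)+2\varepsilon\Lambda^3 .$$

*Proof.* Let $f=f_Q$. The function $\xi=f_{Q'}-f$ is entire, with $|\xi(x+iy)|\le e^{y^2/2}$.

**Step 1: a local bound.** Splitting the integral that defines $f$ at $|u-x|=3\sqrt\Lambda$ gives
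$$f(x')\le e^3f(x)+\varepsilon^2\qquad\text{for }|x'-x|\le\Lambda^{-1/2}. \tag{5}$$
Fix a real $x$, and put $\Xi(\zeta)=\int_x^\zeta\xi$ and $M=\varepsilon(\sqrt{f(x)}+\varepsilon)$. By the hypothesis and (5), $|\Xi|\le CM$ on the real interval $|\zeta-x|\le\Lambda^{-1/2}$.

Since $|\Xi|\le C$ on the disc $|\zeta-x|\le1$, its Taylor polynomial of degree $N=\lceil3\Lambda\rceil$ approximates it within $C\varepsilon^2$ on $|\zeta-x|\le1/2$. By Bernstein's lemma, a polynomial of degree $N$ bounded by one on $[-1,1]$ is bounded by $(r+\sqrt{1+r^2})^N\le e^{Nr}$ on $|\zeta|\le r$. After rescaling, with $r=2/\Lambda$, this gives $|\Xi|\le CM$ on $|\zeta-x|\le2\Lambda^{-3/2}$. Cauchy's estimate then yields
$$|\xi(x+iy)|\le C\Lambda^{3/2}\varepsilon\big(\sqrt{f(x)}+\varepsilon\big)\qquad\text{for }|y|\le\Lambda^{-3/2}. \tag{6}$$

**Step 2: joining $Q'$ to the tails of $Q$.** Let $s=\Lambda^{-5}$ and $\chi(u)=\exp\{-su^2/(2-2s)\}$. The measure $\tilde Q=\chi Q'+(1-\chi)Q$ is positive, and $\tilde Q(\{0\})=Q'(\{0\})$. Completing the square gives
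$$f_{\tilde Q}(z)-f(z)=\sqrt{1-s}\;e^{-sz^2/2}\;\mathbb E\,\xi\big((1-s)z+i\sqrt s\,Y\big).$$
The event $|Y|>\Lambda$ contributes at most $\varepsilon^2$ to the expectation, and (6) applies on its complement. For $|z|\le\Lambda^4$, (5) compares $f((1-s)z)$ with $f(z)$. For $|z|>\Lambda^4$, we have $e^{-sz^2/4}\le\varepsilon$. Therefore, for all $z$,
$$|f_{\tilde Q}(z)-f(z)|\le C\Lambda^{3/2}\varepsilon\big(\sqrt{f(z)}+\varepsilon\big)e^{-sz^2/4}.$$
Use $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ where $f\ge\varepsilon^2$, and $(\sqrt x-\sqrt y)^2\le|x-y|$ elsewhere. This gives $\|\sqrt{f_{\tilde Q}}-\sqrt f\|_2^2\le C\varepsilon^2\Lambda^{11/2}$. For small $\varepsilon$, Lemma 2(a) applies at resolution $\varepsilon\Lambda^3$. ∎

### A.2 Proof of Proposition 1

Under $Q$, the density of a two-sided p-value at the point corresponding to $|z|=x$ is
$$\int e^{-u^2/2}\cosh(ux)\,Q(du)\ \ge\ \bar\pi:=\int e^{-u^2/2}Q(du).$$
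We can therefore generate the p-values by marking each index independently with probability $\bar\pi$. Marked p-values are uniform, and the others follow some law on $(0,1]$.

Condition on the marks, and suppose there are $M\ge1$ of them. Consider the mean vector that is zero at marked indices and $A$ elsewhere, coupled so that the marked p-values are the same. Almost surely, its p-values are coordinatewise no larger than the original ones for all large $A$. Monotonicity, reciprocal conservativeness and Fatou's lemma give $\mathbb E[1/\hat\pi\mid\text{marks}]\le m/M$.

Hence $\mathbb E[\mathbf 1_{\{M\ge1\}}M/(m\hat\pi)]\le1$. Since $M/m\to\bar\pi$ in probability, another application of Fatou's lemma proves the claim. ∎

### A.3 Proof of Theorem 1

Write $f=f_Q$. Let $\eta\in(0,1)$ be arbitrary; it tends to zero at the end of each argument. Part I treats case (i), and Part II treats cases (ii) and (iii).

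**Part I.** Denote the tail index of $g$ by $\tau_*$. If $\tau_*=\infty$, take $T^2=(1-\eta)L$ in (4). By Fejér's theorem the integral is asymptotic to $2\pi g(0)/T$, and the last term is $3\varepsilon^\eta$. This proves the upper bound in that case.

Since $C_\tau$ is continuous, it remains to prove the upper bound with constant $C_\tau$ for each finite $\tau>\tau_*$, and the lower bound for each $\tau<\tau_*$.

**Step 1: a change of variable.** For finite $\tau$, put
$$
\sigma^2=1+\tau^2,\qquad c=\frac{\sigma^2}{\tau^2\kappa},\qquad r_0=\frac{\kappa-1}{\kappa+1},\qquad
\gamma(r)=\frac1{2\tau^2}-\frac c2\,\frac{1-r}{1+r},\qquad\beta=\gamma(0).
$$
Direct substitution gives
$$\gamma(-r_0)=-\tfrac12,\qquad\gamma(r_0^2)=0,\qquad\gamma(r_0)=\frac1{2\kappa^2}. \tag{7}$$
For $\rho<1$, the map $\gamma$ sends $\{|r|\le\rho\}$ onto the disc $\mathcal D_\rho$ with diameter $[\gamma(-\rho),\gamma(\rho)]$. Define $n_0$ by $r_0^{n_0}=\varepsilon$. Since $\log(1/r_0)=2\operatorname{artanh}(1/\kappa)$,
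$$\frac{\pi}{\sqrt{cn_0}}=\frac{2\pi C_\tau}{\sqrt L}. \tag{8}$$

Let $\mathrm{He}_k$ be the monic Hermite polynomials for $\phi$. We use the following classical facts (Szegő, 1975). Mehler's formula gives, for $|r|<1$,
$$e^{\beta u^2}\sum_{k\ge0}r^k\frac{\mathrm{He}_k(\sqrt c\,u)^2}{k!}=\frac{e^{\gamma(r)u^2}}{\sqrt{1-r^2}}. \tag{9}$$
The $n$-point Gauss rule for $\phi$ is a probability measure $\mathsf G_n$. It is exact through degree $2n-1$ and overestimates no even moment. For odd $n$, its atom at zero is
$$w_n=\frac{n!}{\mathrm{He}_n'(0)^2}=\frac{(n-1)!!}{n!!}\sim\sqrt{\frac\pi{2n}} .$$
For odd $n$, the polynomial $P_n(x)=\mathrm{He}_n(x)/\{x\,\mathrm{He}_n'(0)\}$ satisfies $\int P_n^2\phi=w_n$, and $P_n(y/\sqrt n)\to\sin y/y$.

**Step 2: the upper bound for $\tau>\tau_*$.** Here $g(u)e^{u^2/(2\tau^2)}$ is bounded, so $f(z)\le Ce^{-z^2/(2\sigma^2)}$. Take odd $n\sim(1-\eta)n_0$, and let
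$$h(u)=e^{\beta u^2}P_n(\sqrt c\,u)^2 .$$
Then $h\ge0$ and $h(0)=1$. The function $h(u)e^{-u^2/(2\tau^2)}=P_n(\sqrt c\,u)^2e^{-cu^2/2}$ has integral $w_n\sqrt{2\pi/c}\sim\pi/\sqrt{cn}$. In the variable $y=\sqrt{cn}\,u$, it converges pointwise to $(\sin y/y)^2$, whose integral is $\pi$. By Scheffé's lemma the convergence holds in $L^1$, and so
$$\int hg\sim\frac{\pi g(0)}{\sqrt{cn}} . \tag{10}$$

We next find $\psi$ with $\mathbb E\psi(u+Z)=h(u)$. Since $n$ is odd, the coefficient of $r^n$ in $(1-r^2)^{-1/2}$ vanishes. Thus (9) gives
$$h(u)=\frac{w_n}{2\pi i\,c}\oint_{|r|=\rho}\frac{r^{-n-1}}{\sqrt{1-r^2}}\int_\beta^{\gamma(r)}e^{vu^2}\,dv\,dr . \tag{11}$$
For $\operatorname{Re}v>-1/2$, the function
$$\psi_v(z)=(1+2v)^{-1/2}\exp\Big(\frac{vz^2}{1+2v}\Big)$$
satisfies $\mathbb E\psi_v(u+Z)=e^{vu^2}$. Define $\psi$ by replacing $e^{vu^2}$ with $\psi_v(z)$ in (11), for any $\rho<r_0$. By (7) this is well defined. It is real by conjugate symmetry, it does not depend on $\rho$, and $\mathbb E\psi(u+Z)=h(u)$.

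The map $v\mapsto v/(1+2v)$ sends $\mathcal D_\rho$ onto a disc symmetric about the real axis. Its rightmost point is $s_\rho=\gamma(\rho)/\{1+2\gamma(\rho)\}$. Hence
$$|\psi(z)|\le C(\rho)\,\rho^{-n}e^{s_\rho z^2}.$$
By (7), $s_\rho<1/(4\sigma^2)$ for $\rho<r_0$, and $s_\rho=0$ for $\rho=r_0^2$. It follows that
$$\|\psi\|_{L^2(f)}\le C(\rho)\rho^{-n}\quad(\rho<r_0),\qquad\|\psi\|_\infty\le Cr_0^{-2n}.$$
For $\rho$ close enough to $r_0$, the last two terms in Lemma 2(b) are $O(\varepsilon^{\eta/2})$. The upper bound now follows from (8) and (10).

**Step 3: the lower bound for $\tau<\tau_*$.** Let $\nu(du)=e^{-u^2/(2\tau^2)}du$. We first find an even polynomial $p\ge0$ such that
$$p(u)e^{-u^2/(2\tau^2)}\le g(u),\qquad p(0)\ge(1-\eta)g(0). \tag{12}$$
Choose $\tau_1\in(\tau,\tau_*)$ and put $s=(\tau^{-2}-\tau_1^{-2})/4$. The continuous function $\tilde g(u)=g(u)e^{u^2/(2\tau_1^2)}$ is bounded away from zero. Take a nonnegative, even, continuous function with compact support that lies below $\sqrt{\tilde g}$ by a fixed small margin and is close to $\sqrt{g(0)}$ at zero. Polynomial multiples of $e^{-su^2}$ are dense in $C_0(\mathbb R)$. So this function can be approximated arbitrarily well by $q(u)e^{-su^2}$ with $q$ an even polynomial. Then $p=q^2$ satisfies (12).

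Take odd $n\sim(1+\eta)n_0$. Let $\nu_n$ be the image of $\mathsf G_n$ under $x\mapsto x/\sqrt c$, multiplied by $\sqrt{2\pi/c}\,e^{-\beta u^2}$. The same operations applied to $\phi(x)\,dx$ produce $\nu$. Put $\varsigma=p\cdot(\nu_n-\nu)$. By (12), $Q+\varsigma$ is a positive measure. Its atom at zero exceeds $\pi_0$ by
$$p(0)\,w_n\sqrt{2\pi/c}\sim\frac{\pi p(0)}{\sqrt{cn}}. \tag{13}$$
We show that $\int f_\varsigma^2/f\le\varepsilon^2/4$ for small $\varepsilon$.

Let $M_k=\int\mathrm{He}_k^2\,d\mathsf G_n/k!$, so that $M_k=1$ for $k<n$. For $0<r<1$, Mehler's formula expresses $\sum_kr^k\mathrm{He}_k(x)^2/k!$ as a power series in $x^2$ with nonnegative coefficients. Since $\mathsf G_n$ overestimates no even moment, $\sum_kr^kM_k\le1/(1-r)$. Taking $r=k/(k+1)$ gives $M_k\le e(k+1)$.

Put $\Theta(v)=\int e^{vu^2}d(\nu_n-\nu)$. By (9),
$$\Theta(\gamma(r))=\sqrt{2\pi/c}\,\sqrt{1-r^2}\,\sum_{k\ge n}r^k(M_k-1).$$
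Hence $|\Theta|\le C(\rho)\,n\rho^n$ on $\mathcal D_\rho$ for each $\rho<1$. The function $\Theta_p(v)=\int e^{vu^2}d\varsigma$ is a fixed linear combination of derivatives of $\Theta$. By Cauchy's estimate, for each $\rho\in(r_0,1)$,
$$|\Theta_p|\le C(\rho)\rho^n\quad\text{on a neighbourhood of }\mathcal D_{r_0}\text{ that does not depend on }n. \tag{14}$$

Let $\phi_\sigma$ be the $\mathsf{Normal}(0,\sigma^2)$ density, and put
$$t_0=\frac{\tau^2}{\sigma^2},\qquad B_k=\frac1{2^kk!}\int\mathrm{He}_{2k}(u/\tau)\,d\varsigma .$$
We have $\mathbb E\,\mathrm{He}_k((u+Z)/\sigma)=(\tau/\sigma)^k\mathrm{He}_k(u/\tau)$. The function $f_\varsigma/\phi_\sigma$ is even and grows at most polynomially, so Parseval's identity gives
$$\int\frac{f_\varsigma^2}{\phi_\sigma}=\sum_k\frac{4^k(k!)^2}{(2k)!}\,t_0^{2k}B_k^2\le\sum_k(2k+1)\,t_0^{2k}B_k^2 .$$
The generating function of the even Hermite polynomials gives, for $|t|<1$,
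$$\sum_kB_kt^k=(1+t)^{-1/2}\,\Theta_p\Big(\frac{t}{2\tau^2(1+t)}\Big).$$
The argument of $\Theta_p$ equals $-1/2$ at $t=-t_0$ and $1/(2\kappa^2)$ at $t=t_0$. By (7), it maps $\{|t|\le t_0\}$ exactly onto $\mathcal D_{r_0}$. Thus (14) implies $|B_k|\le C(\rho)\rho^nt_1^{-k}$ for some $t_1>t_0$ that does not depend on $n$.

Since $\tau<\tau_*$, we have $f\ge\phi_\sigma/C$. Consequently $\int f_\varsigma^2/f\le C(\rho)\rho^{2n}$, which is $o(\varepsilon^2)$ for $\rho$ close enough to $r_0$. Lemma 2(a), (8), (12) and (13) give the lower bound.

**Part II.** Let $E\subseteq[-K,K]$ with $K\ge1$. Define the Christoffel numbers
$$\lambda_n=\min\Big\{\int q^2g:\ q\text{ a real polynomial},\ \deg q\le n,\ q(0)=1\Big\}.$$
We use three known facts.

1. In case (ii), $n\lambda_n\to g(0)/\omega_E(0)$ (Totik, 2000; Simon, 2008).
2. In case (iii), $n^{-1}\log\lambda_n\to-2\Gamma_E(0)$. Indeed, on polynomials of degree $n$, the $L^2(g)$ norm and the supremum norm on $E$ agree up to a power of $n$. For the supremum norm the claim is Theorem 5.5.7 of Ransford (1995).
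3. There is a positive measure $\nu_n$ with the same moments as $g$ through degree $2n$, and with $\nu_n(\{0\})\ge\lambda_{n+1}$. Choose $k\in\{n,n+1\}$ such that the $k$th orthogonal polynomial of $g$ does not vanish at zero. The $(k+1)$-point quadrature rule with prescribed node zero then has positive weights, is exact through degree $2k$, and has weight $\lambda_k$ at zero (Freud, 1971, Section I.3).

By the first two facts, it suffices to show, for integers $n_\pm\sim(1\pm\eta)L/(2\log L)$ and small $\varepsilon$, that
$$\lambda_{n_++1}-2\varepsilon\le\Delta(Q,\varepsilon)\le\lambda_{n_-}+\varepsilon^{\eta/2}. \tag{15}$$

For the left inequality, take $n=n_+$. Let $\varsigma$ be the restriction of $\nu_n$ to $\{|u|\le K\sqrt n\}$, minus $g(u)\,du$. Since $\int u^{2n}d\nu_n\le K^{2n}$,
$$\Big|\int u^k\,d\varsigma\Big|\le2K^{2n}(K\sqrt n)^{k-2n}\qquad\text{for all }k\ge0 .$$
For $k\le2n$, this follows by bounding the discarded part of $\nu_n$. For $k>2n$, it follows by bounding the two parts of $\varsigma$ separately. Because $f\ge\pi_0\phi$,
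$$\int\frac{f_\varsigma^2}{f}\le\frac1{\pi_0}\sum_k\frac{(\int u^kd\varsigma)^2}{k!}\le\frac4{\pi_0}\,n^{-2n}e^{K^2n}=o(\varepsilon^2).$$
Apply Lemma 2(a) to the positive measure $Q+\varsigma$.

For the right inequality, take $n=n_-$ and let $q$ attain $\lambda_n$. We have $\int q^2g\le1$, and $g$ is bounded below on an interval. Expanding $q$ in Legendre polynomials on that interval gives $|q(\zeta)|\le\{C(1+|\zeta|)\}^n$ on $\mathbb C$. The polynomial $\psi(z)=\mathbb E\,q(z+iY)^2$ therefore satisfies
$$\mathbb E\psi(u+Z)=q(u)^2,\qquad|\psi(z)|\le\{C(|z|+\sqrt n)\}^{2n}.$$

Let $Q'$ be admissible in Definition 1, and put $U=K+2\sqrt L$. Then $F_Q(|z|>U)\le\varepsilon^2$. Hence $F_{Q'}(|z|>U)\le4\varepsilon^2$, and so $Q'(|u|>U)\le8\varepsilon^2$. The restriction $Q''$ of $Q'$ to $[-U,U]$ thus satisfies $\|f_{Q''}-f\|_1\le10\varepsilon$.

On $|z|\le2U$ we have $|\psi|\le(CL)^n$. For $|u|\le U$, Cauchy–Schwarz gives $\mathbb E[|\psi(u+Z)|\mathbf 1_{\{|Z|>U\}}]\le\varepsilon(CL)^n$. Therefore
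$$Q'(\{0\})\le\int q^2\,dQ''=\pi_0+\lambda_n+\int\psi\,(f_{Q''}-f)\le\pi_0+\lambda_n+\varepsilon(CL)^n .$$
Since $\varepsilon(CL)^n=\varepsilon^{\eta+o(1)}$, this proves (15). ∎

### A.4 Proof of Theorem 2

If $Q$ is the empirical distribution of the means in $G_j$, then $\mathbb EN_j(I)=n_jF_Q(I)$. On the event of Lemma 1, $Q$ therefore satisfies the constraints in (1). It still satisfies them after one observation is moved to infinity, since this changes each $\sqrt{N_j(I)}$ by at most one.

Both $\hat\pi_j$ and $\hat\pi_j^{(k)}$ are thus at least $\pi_{j0}+1/m$ on that event, and they are always at least $1/m$. Hence $\mathbb E\hat\pi_j\ge\pi_{j0}$, and
$$\mathbb E\big[1/\hat\pi_j^{(k)}\big]\le\frac1{\pi_{j0}+1/m}+2m^{-6}\le\frac1{\pi_{j0}} .$$
This proves (a).

In either setting of (b), $\mathbb EN_j(I)=n_jF_Q(I)$. On the event of Lemma 1, $Q$ is feasible in (1), which gives the lower bound. Every other feasible $Q'$ satisfies the hypothesis of Lemma 3 with $\varepsilon=2b/\sqrt{n_j}$. For this value, $1/m+2\varepsilon\Lambda^3=O((\log m)^{7/2}/\sqrt m)$, which is at most $\varepsilon_+$ for large $m$. This gives the upper bound.

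For (c), let $Q'$ be admissible at resolution $\varepsilon_-$. Squared Hellinger distance is subadditive over products. So the laws of the data under $Q$ and $Q'$ are within $\sqrt m\,\varepsilon_-=\delta_m^2$ in total variation. Averaging over the means gives $\mathbb E_{Q'}\tilde\pi_j\ge Q'(\{0\})$. Thus $\mathbb E_Q\tilde\pi_j\ge Q'(\{0\})-2\delta_m^2$, and we take the supremum over $Q'$. ∎

### A.5 Proof of Proposition 2

Apply Lemma 1 to each group, and also to the true nulls of each group. All these events hold together with probability at least $1-4m^{-6}\ge1-m^{-2}$. On their intersection, $\hat\pi_j\ge\pi_{j0}$ for all $j$.

Each $A_j$ is a union of at most two disjoint intervals. The triangle inequality in $\mathbb R^2$ therefore gives, simultaneously for all rules,
$$V_j\le\Big(\sqrt{n_j\pi_{j0}\Phi(A_j)}+2b\Big)^2 .$$
By (2), every feasible rule with $R>0$ then has FDP at most $\alpha-m^{-2}$. If $\alpha\le m^{-2}$, no such rule exists. Both claims follow. ∎

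### A.6 Proof of Theorem 3

We write $\delta=\delta_m$ and $\boldsymbol\pi=(\pi_{10},\dots,\pi_{l0})$.

**Step 1: perturbing the oracle.** Let $r(\mathbf q,\eta)$ be the supremum of $\sum_ja_jF_j(A_j)$ over Borel sets satisfying
$$\sum_ja_j\{q_j\Phi(A_j)-\alpha F_j(A_j)\}\le\eta. \tag{16}$$
We claim that, as $(\mathbf q,\eta)\to(\boldsymbol\pi,0)$,
$$r(\mathbf q,\eta)=r^*+\frac{\eta-\sum_ja_j\Phi(A_j^*)(q_j-\pi_{j0})}{t^*-\alpha}+o\big(\|\mathbf q-\boldsymbol\pi\|+|\eta|\big), \tag{17}$$
and that the supremum is attained by complements of intervals.

For $j\in S$, the function $f_j(z)/\phi(z)=\int e^{uz-u^2/2}Q_j(du)$ is strictly convex and unbounded. Under $F_j$, the variable $\pi_{j0}\phi/f_j$ therefore has a continuous law whose support is an interval $[0,s_j]$ with $s_j\le1$.

Let $B(t,\mathbf q)$ be the left side of (16) at $A_j=\{q_j\phi<tf_j\}$. These sets are complements of intervals, and they are empty for $j\notin S$ when $t\le q_j$. The function $B(\cdot,\boldsymbol\pi)$ is negative at $\alpha$ and equals $\sum_{j\in S}a_j(\pi_{j0}-\alpha)>0$ at $\max_js_j$. It is continuous and strictly increasing between these points, so it has a unique root $t^*$ there, and $t^*<1$. By continuity, for $(\mathbf q,\eta)$ near $(\boldsymbol\pi,0)$, the equation $B(t,\mathbf q)=\eta$ has a root $\hat t$ that tends to $t^*$.

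For $t>\alpha$, any sets satisfying (16) have
$$\sum_ja_jF_j(A_j)\le J(t,\mathbf q,\eta):=\frac{\eta+\sum_ja_j\int(tf_j-q_j\phi)_+}{t-\alpha}.$$
Equality holds for $t=\hat t$ and $A_j=\{q_j\phi<\hat tf_j\}$. Hence
$$J(\hat t,\mathbf q,\eta)-J(\hat t,\boldsymbol\pi,0)\le r(\mathbf q,\eta)-r^*\le J(t^*,\mathbf q,\eta)-J(t^*,\boldsymbol\pi,0).$$
Since $J$ is continuously differentiable near $(t^*,\boldsymbol\pi,0)$, (17) follows.

**Step 2: the band sGBH.** Apply Lemma 1 to each group and, conditionally on the means, to its true nulls. Apply Hoeffding's inequality to the numbers of true nulls. This gives an event $\Omega$ of probability $1-O(m^{-7})$ on which, uniformly over intervals and their complements,
$$N_j(A)=n_jF_j(A)+O(b\sqrt m),\qquad V_j(A)=n_j\pi_{j0}\Phi(A)+O(b\sqrt m). \tag{18}$$
Here $V_j(A)$ counts the true nulls in $G_j$ with $z_i\in A$. Put $q_j^+=\pi_{j0}+\Delta(Q_j,\varepsilon_+)$, which tends to $\pi_{j0}$ by (4). By the proof of Theorem 2(b), $\pi_{j0}\le\hat\pi_j\le q_j^++\varepsilon_+$ on $\Omega$.

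Since $\varepsilon_+=o(\delta)$, the sets attaining $r(\mathbf q^+,-\delta)$ form a feasible rule on $\Omega$ for large $m$. So on $\Omega$ the band sGBH has
$$R/m\ge r(\mathbf q^+,-\delta)-\delta . \tag{19}$$
Together with (17) and Theorem 1, this proves the first claim of (b).

We next show that, on $\Omega$, the chosen rule satisfies
$$\sum_jn_j\hat\pi_j\Phi(A_j)\ge\alpha R-O(b\sqrt m). \tag{20}$$
Because $F_j\ge\pi_{j0}\Phi$, an interval containing at most one observation from $G_j$ has $\Phi$-measure $O(b^2/m)$. If all hypotheses are rejected, (20) follows from this and $\sum_ja_j\pi_{j0}>\alpha$. Otherwise, shrink one acceptance interval just past its smallest observation, selecting that group if necessary. This adds a rejection and raises the left side of (2) by $O(b^2)$. By maximality the new rule is infeasible, which gives (20).

Combining (18) and (20) gives $\sum_j(q_j^+/\pi_{j0})V_j\ge\alpha R-O(\varepsilon_+m)$ on $\Omega$. By (19), $R\ge r^*m/2$ there for large $m$. Dividing by $R$ and taking expectations proves the second claim of (a).

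**Step 3: the converse in (a).** For $j\in S$, choose $Q_j'$ admissible at resolution $\varepsilon_-$ with
$$q_j:=Q_j'(\{0\})\ge\pi_{j0}+\Delta(Q_j,\varepsilon_-)-\delta .$$
For $j\notin S$, take $Q_j'=\delta_0$ and $q_j=1$. Write $f_j'=f_{Q_j'}$. Let $\mathbb P$ and $\mathbb P'$ be the two laws of the data, including any randomization used by the procedure. They are within $\delta^2$ in total variation.

With $j(i)$ denoting the group of $i$, define
$$T=\frac1{R\vee1}\sum_{i\text{ rejected}}\frac{q_{j(i)}\phi(z_i)}{f_{j(i)}(z_i)},$$
and define $T'$ in the same way with $f_j'$ in place of $f_j$. By Bayes' formula, $T'\in[0,1]$ is the conditional expectation of the FDP given the data under the $Q_j'$. Likewise,
$$\mathbb ET=\sum_j\frac{q_j}{\pi_{j0}}\,\mathrm{FDR}_j .$$

By Markov's inequality, the $\mathbb P$-probability that $f'_{j(i)}(z_i)>(1+\delta)^2f_{j(i)}(z_i)$ for some $i$ is at most $m\varepsilon_-^2/\delta^2=\delta^2$. Hence
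$$\mathbb P(T>T'+3\delta)\le\delta^2 . \tag{21}$$
A conservative procedure has $\mathbb E'T'\le\alpha$, and so $\mathbb ET'\le\alpha+\delta^2$. Since $T\le1/\min_j\pi_{j0}$, we obtain
$$\mathbb ET\le\alpha+O(\delta). \tag{22}$$
This is the first claim of (a).

**Step 4: the converse in (b).** Consider any procedure, with $T$ as in Step 3. Replace its rejection set by the $R$ indices with the smallest values of $q_{j(i)}\phi(z_i)/f_{j(i)}(z_i)$. This does not increase the sum of these values.

For $j\in S$, the function $q_j\phi/f_j$ is bounded and unimodal. For $j\notin S$ it is constant, and we break ties by the order of the $z_i$. The new set is thus given by complements of intervals $A_j$. The functions $\mathbf 1_{A_j}q_j\phi/f_j$ have uniformly bounded variation. By (18) and integration by parts, the sum of the values over the new set is $\sum_jn_jq_j\Phi(A_j)+O(b\sqrt m)$ on $\Omega$. Therefore, on $\Omega$ and for large $m$,
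$$R/m\le r\big(\mathbf q,\ (T-\alpha)_+R/m+\delta\big)+\delta .$$

Put $c_1=\theta(t^*-\alpha)/2$. By Theorem 1, $q_j-\pi_{j0}\sim\Delta(Q_j,m^{-1/2})$ for $j\in S$. The function $r$ is nondecreasing in its second argument. So (17) shows that, for large $m$, (3) holds on the event
$$\Omega\cap\{(T-\alpha)_+R/m\le c_1D_m\}. \tag{23}$$

For a conservative procedure, (22) and Markov's inequality give
$$\mathbb P(T>\alpha+c_1D_m)\le\frac{\alpha+O(\delta)}{\alpha+c_1D_m}.$$
Since $\delta=o(D_m)$, the event (23) has probability at least $c_\theta D_m$ for some $c_\theta>0$.

Finally, suppose that $\sup_{\boldsymbol\mu}\Pr(\mathrm{FDP}>\alpha)\to0$. Under the $Q_j'$, the null indicators are conditionally independent given the data. Hoeffding's inequality gives $\sum_jV_j\ge RT'-\sqrt{m\log m}$ with probability at least $1-m^{-2}$. Hence
$$R(T'-\alpha)\le\sqrt{m\log m}$$
with $\mathbb P'$-probability tending to one. This event depends only on the data, so its $\mathbb P$-probability also tends to one. By (21), $(T-\alpha)_+R/m\le4\delta$ with probability tending to one. Thus the probability of (23) tends to one. ∎
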